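\documentclass[conference,10pt]{IEEEtran}

\usepackage[cmex10]{amsmath}
\usepackage{amsfonts}
\usepackage{dsfont}
\usepackage{cite}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\II}[1]{\mathds{1}_{\{#1\}}}
\newcommand{\HR}{\mathrm{HR}}
\newcommand{\HRche}{\mathrm{HR}_{\mathrm{Che}}}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{pro}[thm]{Proposition}
\newtheorem{property}[thm]{Property}

\begin{document}

\title{Counting Gaps: A Short Derivation of the Che Estimate for an LRU Cache
with Poisson Cluster Requests}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Suppose that documents are published at Poisson times and receive Poisson
requests according to i.i.d.\ integrable popularity profiles. Olmos, Kauffmann,
Simonian and Carlinet showed that the number of distinct documents requested
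since a given instant is then a Poisson process. For rectangular profiles, they
computed its mean and the Che estimate of the number of hits in an LRU cache.

We deduce these three results, with no added assumption, from the length of a
finite union of intervals. The explicit formulas take one integral and one
derivative, and need no Laplace functional, order statistics or Palm formula. As
a separate complement, for rectangular profiles with a finite mean number of
requests, we show that the Che estimate is an upper bound on the hit ratio, with
relative error at most $1/(2\sqrt{C})$ for a cache of size $C$.
\end{abstract}

\section{Introduction}

A video cache serves a catalog that keeps changing: documents appear, attract
requests for a while and are forgotten. Olmos, Kauffmann, Simonian and Carlinet
\cite{OKSC} model this traffic by a Poisson cluster process. Publications form a
homogeneous Poisson process, and each document receives Poisson requests
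according to its own popularity profile, the profiles being i.i.d.\ and
integrable. In their \emph{Box Model}, the profile is a constant rate $\lambda$
over a lifespan $\tau$.

Their main result expresses the Che estimate of the hit ratio of a
Least-Recently-Used (LRU) cache through the publication rate and the law of
$(\lambda,\tau)$. It has three parts, Propositions 1--3 of \cite{OKSC}: the law
of the number of distinct documents requested in a time window, the mean of that
number in the Box Model, and the estimated number of hits to a document in that
model. Each part has its own calculation. In later treatments, too, documents
and hits are counted separately.

In this paper we count only once. Fix the request pattern of a document and
slide it along the time axis. The positions at which it meets a window of length
$t$ form a union of intervals, whose length is the sum of the gaps between
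requests, each truncated at $t$. The mean of this length counts documents, and
its slope counts misses. This is a form of the classical working set relation of
Denning and Schwartz \cite{DS}. Our contribution is to make it the starting
point of the proof.

The outcome is as follows:
\textbf{\emph{(i)}} the mean number of distinct documents, its stationarity and
the mean number of misses all come from one deterministic identity;
\textbf{\emph{(ii)}} in the Box Model, the mean number of documents is a single
integral, and the hit formula is read from its derivative;
\textbf{\emph{(iii)}} in the Box Model with $\EE[\lambda\tau]<\infty$, the true
hit ratio lies between $1-1/(2\sqrt{C})$ times the Che estimate and that
estimate, for every cache size $C$.
Items (i) and (ii) make up the new proof, which does not use (iii).

Section~\ref{sec:related} compares our argument with earlier ones.
Section~\ref{sec:analysis} gives the model and the three propositions, and
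Section~\ref{sec:validation} gives the error bound. The proofs are gathered in
the appendix.

\section{Related Work}
\label{sec:related}

Two lines of work bear on ours: the analysis of LRU under cluster traffic, and
working set theory.

In \cite{OKSC}, the Poisson property is obtained from a splitting lemma and a
Laplace functional, computed by conditioning on the number of requests. The Box
Model mean is found from six integrals, three for each of two cases. The hit
formula comes from the Beta law of uniform spacings and the summation of two
series. Ahmed et al.\ \cite{Ahmed} independently give integral formulas for the
Che estimate under shot noise traffic. They identify the hit probability of a
request with the probability that the document is cached, and weight it by the
request intensity. Leonardi and Torrisi \cite{LT} justify this step by the
Slivnyak--Mecke theorem. They also compute the mean for rectangular profiles of
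fixed length, again with two cases and three ranges.

The closest work is that of Olmos, Graham and Simonian \cite{OGS}. They prove
the Poisson property in a few lines, by noting that the increments count
disjoint subsets of a marked Poisson process \cite[Sec.~8.2]{OGS}. We reuse this
observation and do not claim to shorten it. They compute the mean number of
misses through a formula for functionals of Poisson holding times
\cite[Thm.~3, Prop.~4]{OGS}. They then show that this quantity, multiplied by
the publication rate, is the derivative of the mean number of documents
\cite[Prop.~5]{OGS}, and use the relation for asymptotics. We take the opposite
order. The relation holds for each fixed request pattern, so it can be proved
first, and misses then need no probabilistic calculation of their own.

The shortest complete proof that we can assemble from these papers has three
stages: the disjointness argument, the piecewise integration, and the
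Slivnyak--Mecke theorem followed by a further integration. We keep the first
stage, reduce the second to one integral with no case distinction, and replace
the third by an elementary length computation and a differentiation.

The idea that the slope of the mean working set size is the miss rate is due to
Denning and Schwartz \cite{DS}. Xiang et al.\ \cite{Xiang} give an exact formula
for that mean size in terms of the reuse times of a finite trace.
Lemma~\ref{lem:gap} below is a version of these facts for one document in
continuous time. The replacement of LRU by a fixed window goes back to Fagin
\cite{Fagin} and Che et al.\ \cite{Che}. For cluster traffic, its error is
bounded in \cite[Prop.~3.9]{LT}, in terms of the traffic law and a free
parameter. It is shown to be $O(1/C)$ in \cite[Thm.~7]{OGS}, under a smoothness
condition, when the publication rate grows in proportion to $C$. Our bound is
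limited to the Box Model and is weaker in that regime, but it gives the sign of
the error and depends on $C$ alone.

\section{Mathematical Analysis}
\label{sec:analysis}

We now state the results of \cite{OKSC}, keeping the numbering of that paper. We
write $x\wedge y=\min(x,y)$ and denote Lebesgue measure by $|\cdot|$.

\subsection{Publication and Request Processes}

The model has two levels:

- documents $d$ are published at the points $a_d$ of a Poisson process on $\RR$
with rate $\gamma>0$;

- independently of these times, the documents carry i.i.d.\ copies
$(\Lambda_d,R_d)$ of a pair $(\Lambda,R)$. The \textbf{profile} $\Lambda\geq0$
is a measurable random function that vanishes on $(-\infty,0)$, with
$\overline{n}=\int\Lambda<\infty$ almost surely. Given $\Lambda$, the
\textbf{request pattern} $R=\{\theta_1<\dots<\theta_n\}$ is a Poisson process
with intensity $\Lambda$; it may be empty. Document $d$ is requested at the
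times $a_d+R_d$.

Our profiles are functions of the age of the document, so that $\Lambda_d(u)$ in
\cite{OKSC} is $\Lambda_d(u-a_d)$ here. They need not have bounded support. We
write $\EE_\Lambda$ and $\PP_\Lambda$ for expectation and probability given
$\Lambda$.

The \textbf{gaps} of $R$ are $g_1=\infty$ and $g_r=\theta_r-\theta_{r-1}$ for
$2\leq r\leq n$. For $t\geq0$, set
\begin{equation}
m(t)=\EE_\Lambda\sum_{r=1}^{n}\II{g_r\geq t},
\qquad
h(t)=\EE_\Lambda\sum_{r=1}^{n}\II{g_r<t}.
\label{eq:mh}
\end{equation}
These are the mean numbers of misses and hits, given the profile, in a cache
that keeps a document for a time $t$ after each request. Note that
$h(t)=\overline{n}-m(t)$.

\subsection{Hit Ratio for General Profiles}

Let $X^s_t$ be the number of distinct documents requested in $[s,t]$.

\begin{pro}
\label{pro:poisson}
The law of the process $(X^s_{s+t})_{t\geq0}$ does not depend on $s\in\RR$. It
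is that of a Poisson process with mean function
\begin{align}
\Xi(t)&=\gamma\int_{-\infty}^{t}
\EE\left[1-e^{-\int_0^t\Lambda(u-a)\,\dd u}\right]\dd a
\label{eq:Xi}\\
&=\gamma\int_0^t\EE[m(u)]\,\dd u.
\label{eq:Xim}
\end{align}
\end{pro}

Formula (\ref{eq:Xi}) is that of \cite{OKSC}, and (\ref{eq:Xim}) is
\cite[Prop.~5]{OGS}. As $m$ is non-increasing, (\ref{eq:Xim}) shows that $\Xi$
is either finite and continuous, or infinite on $(0,\infty)$. In the second case
the proposition means that $X^s_{s+t}=\infty$ almost surely for each $t>0$.
Moreover, $1-e^{-\overline{n}}\leq m\leq\overline{n}$. Hence $\Xi$ is finite if
$\EE[\overline{n}]<\infty$, and a finite $\Xi$ is an increasing bijection of
$[0,\infty)$ unless $\overline{n}=0$ almost surely.

Now take an LRU cache holding $C\geq1$ documents. As in \cite{OKSC,OGS}, hits
are counted for a tagged document with mark $(\Lambda,R)$, added independently
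to the traffic above. Its first request is a miss. A later request is a hit
exactly when fewer than $C$ other documents were requested during the preceding
gap.

The \textbf{Che approximation} replaces the random time needed to see $C$ other
documents by the constant $t_C=\Xi^{-1}(C)$, which is defined when $\Xi$ is
finite and not identically zero. The resulting estimate of the mean number of
hits, given the profile, is by definition
\begin{equation}
\overline{H}=h(t_C).
\label{eq:che}
\end{equation}
This is the right-hand side of \cite[Eq.~(7)]{OKSC}.

\subsection{Explicit Formulas for the Box Model}

In the Box Model, $\Lambda(x)=\lambda\II{0\leq x\leq\tau}$, where the positive
random variables $\lambda$ and $\tau$ have an arbitrary joint law. Thus
$\overline{n}=\lambda\tau$.

\begin{pro}
\label{pro:mean}
In the Box Model, $\Xi(t)=\gamma\,\EE[v(t)]$ for all $t\geq0$, where
\[
v(t)=
\begin{cases}
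2t+(1-e^{-\lambda t})\left(\tau-t-\frac{2}{\lambda}\right)
&\text{if }\tau\geq t,\\[1ex]
2\tau+(1-e^{-\lambda\tau})\left(t-\tau-\frac{2}{\lambda}\right)
&\text{if }\tau<t.
\end{cases}
\]
\end{pro}

The two lines are exchanged by swapping $t$ and $\tau$, because only the overlap
between the window and the life of the document matters. The proof treats them
together. Subtracting the slope of $v$ from $\lambda\tau$ then gives the hits.

\begin{pro}
\label{pro:hits}
In the Box Model, for all $t>0$,
\[
h(t)=
\begin{cases}
(\lambda\tau-1)(1-e^{-\lambda t})+\lambda te^{-\lambda t}
&\text{if }\tau\geq t,\\[1ex]
\lambda\tau-1+e^{-\lambda\tau}
&\text{if }\tau<t.
\end{cases}
\]
In particular, when $\Xi$ is finite, the Che estimate $\overline{H}$ is this
expression at $t=t_C$.
\end{pro}

Averaging over $(\lambda,\tau)$ yields the overall formula
\cite[Eq.~(8)]{OKSC}.

\section{Validation of the Approximation}
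\label{sec:validation}

The accuracy of (\ref{eq:che}) is assessed in \cite{OKSC} on traffic traces.
Within the Box Model it can also be guaranteed. Let $H$ be the true number of
LRU hits to the tagged document, and define the hit ratio and its estimate by
\[
\HR=\frac{\EE[H]}{\EE[\lambda\tau]},
\qquad
\HRche=\frac{\EE[h(t_C)]}{\EE[\lambda\tau]}.
\]

\begin{pro}
\label{pro:error}
In the Box Model with $\EE[\lambda\tau]<\infty$, for every $\gamma>0$ and every
integer $C\geq1$,
\[
\left(1-\frac{1}{2\sqrt{C}}\right)\HRche\;\leq\;\HR\;\leq\;\HRche.
\]
\end{pro}

For a cache of $10\,000$ documents, the error is thus at most $0.5\%$ of the
estimate.

\section{Conclusion}

The three propositions of \cite{OKSC} describe one object, the set of
publication times at which a request pattern meets a window. Measuring this set
point by point gives the formula for the mean number of documents. Measuring it
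gap by gap shows that the slope of its length counts misses.

The Poisson law of the requests enters the first measurement only. For any
almost surely finite random pattern $R$, the same proof shows that the number of
distinct documents is a Poisson process with mean
$\gamma\,\EE\sum_r(g_r\wedge t)$. Our proof of the error bound does use the
rectangular shape of the profiles, and we make no such claim for other shapes.

\appendix[Technical Proofs]

Propositions \ref{pro:poisson}--\ref{pro:hits} rely on one outside result about
point processes, the marking theorem \cite[Thm.~5.6]{LP}.

\begin{property}
\label{property:marking}
Give the points of a Poisson process of rate $\gamma$ on $\RR$ i.i.d.\ marks of
law $Q$, independent of the points. Then the numbers of marked points in
disjoint measurable sets $B_1,\dots,B_k$ are independent Poisson variables with
means $\mu(B_1),\dots,\mu(B_k)$, where $\mu=\gamma\,\dd a\otimes Q$. A Poisson
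variable with infinite mean is almost surely infinite.
\end{property}

We take for $Q$ the law of $R$, viewed as a point of the disjoint union of the
spaces $\RR^n$. For $t\geq0$, define
\[
A_t(R)=\{a\in\RR:\ a+R\text{ meets }[0,t]\}
\]
and $v(t)=\EE_\Lambda|A_t(R)|$.

\begin{lem}[Counting gaps]
\label{lem:gap}
For all $t\geq0$,
\begin{equation}
\int_0^t m(u)\,\dd u=v(t)
=\int_\RR\left(1-e^{-\int_0^t\Lambda(u-a)\,\dd u}\right)\dd a.
\label{eq:twice}
\end{equation}
At every $t>0$, the left derivative of $v$ is $m(t)$.
\end{lem}

\begin{IEEEproof}
We have $A_t(R)=\bigcup_r[-\theta_r,t-\theta_r]$. Cut the line at the points
$-\theta_n<\dots<-\theta_1$. The piece that starts at $-\theta_r$ has length
$g_r$, and $A_t(R)$ covers exactly those of its points within distance $t$ of
$-\theta_r$. Nothing to the left of $-\theta_n$ is covered. Hence
\[
|A_t(R)|=\sum_{r=1}^{n}(g_r\wedge t)
=\int_0^t\sum_{r=1}^{n}\II{g_r\geq u}\,\dd u,
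\]
all terms being zero if $R$ is empty. Taking $\EE_\Lambda$ gives the first
equality.

By Tonelli's theorem, we also have $v(t)=\int\PP_\Lambda(a\in A_t(R))\,\dd a$.
The number of points of $a+R$ in $[0,t]$ is Poisson with mean
$\int_0^t\Lambda(u-a)\,\dd u$, which gives the second equality.

Finally, $\sum_r\II{g_r\geq u}$ is left-continuous in $u$ and at most $n$, and
$\EE_\Lambda[n]=\overline{n}<\infty$. By dominated convergence $m$ is
left-continuous, so it is the left derivative of its integral.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Proposition~\ref{pro:poisson}]
The variable $X^s_{s+t}$ counts the pairs $(a_d,R_d)$ in
\[
B_t=\{(a,R):\ a\in s+A_t(R)\}.
\]
Length is translation invariant, so $\mu(B_t)=\gamma\,\EE[v(t)]$ for every $s$.
By (\ref{eq:twice}), this equals both (\ref{eq:Xim}) and (\ref{eq:Xi}), the
integrand in $a$ being zero for $a>t$. The sets $B_t$ increase with $t$, and
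$\mu(B_0)=0$. Increments over disjoint time intervals therefore count disjoint
sets, and Property~\ref{property:marking} makes them independent Poisson
variables. The process is thus Poisson with mean function $\Xi$, and this
determines its law.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Proposition~\ref{pro:mean}]
Put $b=t\wedge\tau$. The exponent in (\ref{eq:twice}) is $-\lambda\ell(a)$,
where
\[
\ell(a)=\big|[0,t]\cap[a,a+\tau]\big|=\min(b,\,t-a,\,a+\tau)^+.
\]
For $0\leq y<b$, the set $\{a:\ell(a)>y\}$ is the interval $(y-\tau,\,t-y)$, of
length $t+\tau-2y$. Write
$1-e^{-\lambda\ell(a)}=\int_0^b\II{\ell(a)>y}\lambda e^{-\lambda y}\,\dd y$ and
integrate first in $a$, then by parts in $y$. Since $t+\tau-2b=|\tau-t|$,
\begin{align*}
v(t)&=\int_0^b(t+\tau-2y)\,\lambda e^{-\lambda y}\,\dd y\\
&=|\tau-t|\,(1-e^{-\lambda b})+2\int_0^b(1-e^{-\lambda y})\,\dd y\\
&=2b+(1-e^{-\lambda b})\left(|\tau-t|-\frac{2}{\lambda}\right).
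\end{align*}
This is the stated function, and $\Xi=\gamma\,\EE[v]$ was shown above.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Proposition~\ref{pro:hits}]
By Lemma~\ref{lem:gap}, $m$ is the left derivative of the function $v$ just
computed:
\begin{equation}
m(t)=
\begin{cases}
1-e^{-\lambda t}+\lambda(\tau-t)e^{-\lambda t}&\text{if }\tau\geq t,\\
1-e^{-\lambda\tau}&\text{if }\tau<t.
\end{cases}
\label{eq:mbox}
\end{equation}
The claim follows from $h(t)=\lambda\tau-m(t)$.
\end{IEEEproof}

This completes the proof of the results of \cite{OKSC}. We turn to the
complement of Section~\ref{sec:validation}, whose first step recovers the Gamma
representation \cite[Eq.~(10)]{OGS}.

\begin{IEEEproof}[Proof of Proposition~\ref{pro:error}]
As $0<\EE[\lambda\tau]<\infty$, the function $\Xi$ is an increasing bijection of
$[0,\infty)$. Set $\varphi(y)=\EE[h(\Xi^{-1}(y))]$. This function is
non-decreasing, with $\varphi(0)=0$ and $\varphi(C)=\EE[h(t_C)]$.

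\emph{First step: the exact mean.}
Let $Z$ be a sum of $C$ independent exponential variables of mean $1$,
independent of the model. Given $R$, Proposition~\ref{pro:poisson} shows that
the number of other documents requested during the gap $g_r$, $r\geq2$, is
Poisson with mean $\Xi(g_r)$. It is less than $C$ with probability
$\PP(Z>\Xi(g_r)\mid R)=\PP(g_r<\Xi^{-1}(Z)\mid R)$. Summing over $r$ and using
(\ref{eq:mh}), we get $\EE[H]=\EE[\varphi(Z)]$.

\emph{Second step: $\varphi$ is concave.}
Let $M(t)=\EE[m(t)]$. By (\ref{eq:mbox}), which also holds at $t=0$,
\[
M(t)=\EE\int_0^\tau\lambda e^{-\lambda(t\wedge x)}\,\dd x.
\]
So $M$ is positive and, by dominated convergence, continuous on $[0,\infty)$.
The exponent $-\lambda(t\wedge x)$ is convex in $t$, so H\"older's inequality
shows that $\log M$ is convex. Thus $M$ has a right derivative $M'_+$ on
$(0,\infty)$, and $M'_+/M$ is non-decreasing. Now $\Xi'=\gamma M$ by
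(\ref{eq:Xim}), and $\varphi(\Xi(t))=M(0)-M(t)$. The continuous function
$\varphi$ therefore has the right derivative
\[
\varphi'_+(\Xi(t))=-\frac{M'_+(t)}{\gamma M(t)},\qquad t>0.
\]
This is non-increasing in $t$, so $\varphi$ is concave.

\emph{Third step: the bounds.}
Since $\EE[Z]=C$, Jensen's inequality gives $\EE[\varphi(Z)]\leq\varphi(C)$.
Concavity, monotonicity and $\varphi(0)=0$ also give
$\varphi(z)\geq\varphi(C)\,(1\wedge(z/C))$ for all $z\geq0$. As $Z$ has mean and
variance $C$,
\[
\EE\left[1\wedge\frac{Z}{C}\right]
=1-\frac{\EE|Z-C|}{2C}\geq1-\frac{1}{2\sqrt{C}}.
\]
Dividing by $\EE[\lambda\tau]$ yields both inequalities.
\end{IEEEproof}

\end{document}
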